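\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,algorithm,algpseudocode,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\begin{document}

\title{Anisotropic Gaussian Smoothing Attains the\\ Algorithmic Threshold of Random Landscapes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gaussian smoothing is used to keep gradient descent out of poor local minima. We determine how low it can go on a convex quadratic plus a high-dimensional stationary Gaussian field, whose correlation matrices are arbitrary and need not commute. Anisotropic Gaussian smoothing gradient descent (AGS-GD), with a small amount of added noise, reaches a level given by a Bures--Wasserstein length of its schedule of smoothing matrices, in a number of steps independent of the dimension. For the shortest schedule this level is optimal among all overlap-concentrated algorithms, a class that contains every Lipschitz first-order method run for a bounded number of steps. Under an explicit monotonicity condition it is the global minimum to leading order, even when the expected number of local minima is exponential. Anisotropy can matter by an unbounded factor: on some landscapes AGS-GD reaches a constant fraction of the depth of the global minimum, while isotropic smoothing methods with a bounded number of steps reach an arbitrarily small fraction. The results extend the algorithmic threshold of multi-species spin glasses to non-commuting covariances and show that smoothed gradient descent attains it.
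\end{abstract}

\section{Introduction}

Gradient descent (GD) on a rugged function tends to stall far above the global minimum. Gaussian smoothing tries to prevent this by running GD on a blurred copy of the function and removing the blur gradually. Starnes, Zhang, Reshniak and Webster~\cite{ags} let the blur be a matrix that changes from step to step, and call the method AGS-GD. For non-convex functions their theorems control the norm of the gradient, and smoothing enters the bounds only as a cost. This leaves three questions open. How deep a minimum does the method find? Which matrices should be used? Are matrices better than scalars? This paper answers them in a standard random model of a rugged landscape.

We consider the minimization over $\R^d$ of
\begin{equation}\label{eq:model}
f(x)=\tfrac12|x|^2+V(x),\qquad V=\sum_{j=1}^J\sqrt{a_j}\,V_j,
\end{equation}
where the $V_j$ are independent centered Gaussian fields with
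\[
\E\, V_j(x)V_j(x')=d\exp\Big(-\frac{\ip{x-x'}{T_j(x-x')}}{2d}\Big).
\]
The matrix $T_j$ describes how quickly the $j$th component oscillates in each direction. We fix $J$ and $K$, assume only
\begin{equation}\label{eq:bounds}
K^{-1}\le a_j\le K,\qquad K^{-1}I\preceq T_j\preceq KI,
\end{equation}
and let $d\to\infty$. The bowl and the fluctuations are both of order $d$ when $|x|\asymp\sqrt d$. Other positive definite bowls reduce to~\eqref{eq:model} by a linear change of variables.

For $C\succeq0$, the smoothed function is $f_C(x)=\E_u f(x+C^{1/2}u)$ with $u\sim N(0,I)$. In the notation of~\cite{ags} this is $f_\Sigma$ with $\Sigma=(2C)^{1/2}$. Write $\tau=\frac1d\tr$ and
\begin{gather*}
b_j(C)=a_je^{-\tau(T_jC)},\qquad
\cG(C)=\sum_jb_j(C)T_j,\qquad
\cS_C[Q]=\sum_jb_j(C)\tau(T_jQ)T_j,\\
F(Q,S)=\tau\big((Q^{1/2}SQ^{1/2})^{1/2}\big).
\end{gather*}
To leading order $\cG(C)$ is the covariance of $\nabla V_C(x)$. Its derivative in $C$ is $-\cS_C$. The map $\cS_C$ is self-adjoint for the inner product $\tau(AB)$, and its norm $\|\cS_C\|$ is the largest eigenvalue of the $J\times J$ matrix $(\sqrt{b_ib_j}\,\tau(T_iT_j))$.

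A \emph{schedule} is a Lipschitz path $C(s)$, $s\in[0,1]$, with $Q:=-\dot C\succeq0$ and $C(1)=0$. Its \emph{speed} is $\operatorname{ess\,sup}\|Q\|$. It is \emph{admissible} if $\|\cS_{C(0)}\|\le1$, which says that it starts with enough smoothing. Its \emph{depth} is
\begin{align}
\cE(C)&=\tfrac12\tau\big(\cG(C(0))-C(0)\big)+\int_0^1F(Q,\cS_C[Q])\,ds\label{eq:depth}\\
&=\tfrac12\tau(\cG(0))-\tfrac12\int_0^1 d_{BW}^2(Q,\cS_C[Q])\,ds,\notag
\end{align}
where $d_{BW}^2(Q,S)=\tau(Q)+\tau(S)-2F(Q,S)$ is the normalized squared Bures--Wasserstein distance. The last integral does not depend on the parametrization, so we regard it as a length. Let $\cE_*$ be the supremum of $\cE$ over admissible schedules. We prove the following.
\begin{itemize}
\item Along any admissible schedule of bounded speed, noisy AGS-GD reaches $f\le-(\cE(C)-\eps)d$ in a number of steps independent of $d$ (Theorem~\ref{thm:ags}).
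\item Some such schedule has depth $\cE_*$, and no overlap-concentrated algorithm does better (Theorem~\ref{thm:optimal}).
\item Isotropic smoothing can be worse by an arbitrarily large factor (Theorem~\ref{thm:separation}).
\item Under a monotonicity condition, the level reached is the global minimum (Theorem~\ref{thm:global}).
\end{itemize}

We end with some notation. The ball $\{|x|\le\rho\sqrt d\}$ is $\Ball_\rho$, the operator norm of a matrix or tensor is $\|\cdot\|$, and the negative part of a symmetric matrix $H$ is $H_-\succeq0$. ``With high probability'' (w.h.p.) means with probability tending to one as $d\to\infty$, uniformly over data satisfying the stated bounds. Constants in $O(\cdot)$ may depend on $J$, $K$, the radius $\rho$ and the speed bound $\kappa$, but never on $d$.

\subsection{Related Works}

Graduated smoothing goes back at least to~\cite{blake}. Its general guarantees concern stationary points~\cite{iwakiri,gsgd,ags} or assume that minimizers at successive scales are close~\cite{hazan}. Global results are known when there is a strong planted signal~\cite{tensor}. Mobahi and Fisher~\cite{mobahi} bound the final value by applying the heat equation along a path of minimizers, an idea that we also use. Adaptive anisotropic kernels are studied in~\cite{reifenstein}. Annealing handles adversarial perturbations of a convex function if they are $d$ times smaller than the target accuracy~\cite{belloni}, whereas our perturbation is larger than the target accuracy.

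The model~\eqref{eq:model} comes from the physics of disordered systems~\cite{mezard,fyodorovsommers}. For isotropic fields that are strong enough, the expected number of local minima is exponential in $d$~\cite{fyodorovwilliams,bbm}.

The closest results concern spin glasses. Subag~\cite{subag} optimizes spherical models by following extreme eigenvectors of the Hessian, and we borrow his uniform control of the Hessian spectrum. Message passing algorithms are analyzed in~\cite{ams}. Huang and Sellke introduced overlap concentration and the lower bound based on a tree of correlated instances~\cite{hs1}. They found the algorithmic threshold of multi-species spherical models~\cite{hs2}, attained it by message passing~\cite{hs3}, and controlled approximate critical points in the trivial phase~\cite{hs4}. If the $T_j$ commute and have a bounded number of joint eigenspaces, then $V$ restricted to a product of spheres is one of their models, and~\eqref{eq:depth} is the counterpart of their formula.

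Our contributions relative to these works are the threshold for non-commuting $T_j$, where there are no species, and the proof that smoothed gradient descent attains it without eigenvector computations or Onsager corrections. The separation from isotropic smoothing then follows from the two sides together. Our bound on the global minimum adapts the method of Guerra~\cite{guerra} in the form of~\cite{ass}.

\section{Background and preliminary results}

This section collects what we need about $F$ and about the landscape. The proofs are in Appendix~\ref{app:background}.

\begin{lem}\label{lem:fidelity}
Let $Q,S\succeq0$.
\begin{enumerate}[(a)]
\item $2F(Q,S)=\inf_{\chi\succ0}\tau(\chi^{-1}Q+\chi S)$, and $\chi$ attains the infimum exactly when $\chi S\chi=Q$. Hence $F$ is symmetric, concave, nondecreasing and homogeneous of degree one, and $F(Q,S)^2\le\tau(Q)\tau(S)$.
\item If $S\succ0$, there is $\chi\succeq0$ with $\chi S\chi=Q$, $\tau(\chi S)=F(Q,S)$ and $\|\chi\|^2\le\|Q\|\|S^{-1}\|$. If also $Q\succ0$, then $\|\chi^{-1}\|^2\le\|S\|\|Q^{-1}\|$.
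\item $F(Q+\eta I,S)\le F(Q,S)+\sqrt{\eta\,\tau(S)}$ for $\eta\ge0$.
\end{enumerate}
\end{lem}

\begin{lem}\label{lem:field}
Let $\bar a=\sum_ja_j$.
\begin{enumerate}[(a)]
\item There is $L_0$, depending only on an upper bound for the $\|T_j\|$, such that w.h.p.
\[
\|\nabla^kV(x)\|\le L_0\,d^{1-k/2}\sqrt{\bar a\log(2+|x|^2/d)}\qquad(x\in\R^d,\ 0\le k\le3).
\]
The same holds for each $V_j$ with $\bar a=1$. Also $\E\sup_{\Ball_\rho}V^2=O(d^2)$.
\item On this event, $V_C$ obeys the same bounds with a larger constant whenever $\tau(C)\le\kappa$. If also $\Delta\succeq0$ and $\tau(\Delta)\le\kappa$, then on $\Ball_\rho$
\begin{gather*}
f_{C+\Delta}-f_C=\tfrac12\tr(\Delta\nabla^2f_C)+O(d\,\tau(\Delta)^{3/2}),\\
|\nabla f_{C+\Delta}-\nabla f_C|=O(\sqrt d\,\tau(\Delta)),\qquad
\|\nabla^2f_{C+\Delta}-\nabla^2f_C\|=O(\tau(\Delta)^{1/2}).
\end{gather*}
\item If $\|C\|\le\kappa$, then $f_C-\frac12\tr C$ is again of the form~\eqref{eq:model}, with parameters $b_j(C)+O(1/d)$ and $T_j+O(1/d)$.
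\item Put $y_j(x)=-V_j(x)/d$ and $A(y)=I+\sum_j\sqrt{a_j}\,y_jT_j$, and define $W(x)$ by $\nabla^2f(x)=A(y(x))+W(x)$. For fixed $x$ the following are independent:
\[
y(x)\sim N(0,I_J/d),\qquad\nabla V(x)\sim N(0,\cG(0)),\qquad W(x)\sim\sum_j\sqrt{a_j}\,T_j^{1/2}G_jT_j^{1/2}.
\]
Here the $G_j$ are independent GOE matrices with off-diagonal variance $1/d$.
\end{enumerate}
\end{lem}

Call $x$ a \emph{$\delta$-minimum} of $g$ if $|\nabla g(x)|^2\le\delta d$ and $\tau((\nabla^2g(x))_-)\le\delta$. The next result holds for all such points at once, so we never need to know which of them the algorithm visits.

\begin{prop}\label{prop:minima}
Given $\eps,\rho,\kappa>0$, there is $\delta>0$ with the following property. For deterministic $0\preceq C,Q\preceq\kappa I$, w.h.p.\ every $\delta$-minimum $x\in\Ball_\rho$ of $f_C$ satisfies
\begin{enumerate}[(a)]
\item $\tau(Q\nabla^2f_C(x))\ge2F(Q,\cS_C[Q])-\eps$;
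\item $\big|f_C(x)/d-\frac12\tau(C-\cG(C))\big|\le\eps$, provided that $\|\cS_C\|\le1$.
\end{enumerate}
\end{prop}

\section{Anisotropic Gaussian smoothing gradient descent}

Algorithm~\ref{alg:ags} is the iteration of~\cite{ags} with a small Gaussian perturbation, which serves to leave saddle points as in~\cite{jin}. It holds the initial smoothing for $n$ steps and then follows the schedule for $n$ steps.

\begin{algorithm}[ht]
\caption{Noisy AGS-GD along a schedule}\label{alg:ags}
\begin{algorithmic}[1]
\Require schedule $C$, learning rate $\lambda$, noise level $\sigma$, integer $n$
\State $x_0=0$ and $C_t=C(\max(t-n,0)/n)$ for $0\le t\le2n$
\For{$t=0\to2n-1$}
\State $x_{t+1}=x_t-\lambda\nabla f_{C_t}(x_t)+\sigma\xi_t$, where $\xi_t\sim N(0,I)$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:ags}
For all $J,K,\kappa$ and $\eps>0$ there are $\lambda,\sigma,n$, independent of $d$, such that for every admissible schedule of speed at most $\kappa$, w.h.p.
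\[
f(x_{2n})\le-(\cE(C)-\eps)\,d .
\]
\end{thm}

The proof is in Appendix~\ref{app:ags}, and its mechanism is simple. Removing smoothing $Q\,ds$ lowers the current value by $\frac12\tr(Q\nabla^2f_C)\,ds$. GD keeps the iterate near a local minimum, where the Hessian is nearly positive semidefinite. The random part of the Hessian has a wide spectrum at every point, so positivity forces a large trace. Proposition~\ref{prop:minima}(a) quantifies this, and part (b) supplies the starting value.

Exact smoothed gradients are not essential. The average of $\nabla f(x+C^{1/2}u)$ over $M$ samples has mean squared error $O(d/M)$, and the iteration is a bounded composition of Lipschitz maps. So the conclusion holds with $2\eps$ in place of $\eps$, with probability $1-\eps-o(1)$, using a number of ordinary gradient evaluations that is independent of $d$.

\section{Optimal smoothing schedules}

We now compare AGS-GD with other algorithms. An algorithm is a measurable function $X=X(V,\xi)\in\Ball_\rho$ of the whole field and of auxiliary Gaussian variables $\xi$, with $\rho$ fixed. Let $X'$ be its output on $p(V,\xi)+\sqrt{1-p^2}(\tilde V,\tilde\xi)$, where $(\tilde V,\tilde\xi)$ is an independent copy. Adapting~\cite{hs1}, we call the algorithm \emph{overlap-concentrated} if
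\[
\sup_{p\in[0,1]}\ \sup_{\|B\|\le1}\operatorname{Var}\big(\ip{X}{BX'}/d\big)\to0\qquad(d\to\infty).
\]

A \emph{first-order smoothing method} starts from $x_0=0$ and sets
\[
x_{t+1}=\Phi_t\big((x_u,\nabla f_{C_u}(x_u),\xi_u)_{u\le t}\big),\qquad \xi_u\sim N(0,I),
\]
with deterministic $\Phi_t$ and $C_u\succeq0$. The number of steps, $\tau(C_u)$, $|\Phi_t(0)|/\sqrt d$ and the Lipschitz constants of the $\Phi_t$ must be bounded independently of $d$. The output is the last iterate, projected onto a ball $\Ball_\rho$ that contains it w.h.p. Examples are Algorithm~\ref{alg:ags}, unsmoothed GD, and their versions with momentum or with the Adam update (with a positive regularizer), started at zero or at a Gaussian point.

\begin{lem}\label{lem:concentration}
Every first-order smoothing method is overlap-concentrated, and for such a method $(f(X)-\E f(X))/d\to0$ in probability.
\end{lem}

The lower bound naturally produces a larger variational problem than~\eqref{eq:depth}. Call a pair of Lipschitz paths $(C,\Gamma)$ \emph{feasible} if $C$ is a schedule, admissible or not, and
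\[
\Gamma(0)=0,\qquad\dot\Gamma\succeq0,\qquad\Gamma(s)\preceq\cG(C(s))\quad\text{for all }s .
\]
Define
\begin{equation}\label{eq:relaxed}
\cP=\sup_{(C,\Gamma)\text{ feasible}}\ \int_0^1F(-\dot C,\dot\Gamma)\,ds-\tfrac12\tau(C(0)).
\end{equation}

\begin{prop}\label{prop:variational}
In every dimension, $\cP=\cE_*$. Moreover $\cE_*=\cE(C_*)$ for an admissible schedule $C_*$ of speed at most $4J^2K^5$.
\end{prop}

\begin{thm}\label{thm:optimal}
Every overlap-concentrated algorithm satisfies
\[
\E f(X)\ge-\cE_*d-o(d).
\]
For every $\eps>0$, Algorithm~\ref{alg:ags} with the schedule $C_*$ and parameters depending only on $J,K,\eps$ reaches $f\le-(\cE_*-\eps)d$ w.h.p.
\end{thm}

The proofs are in Appendix~\ref{app:optimal}. The theorem says that, once the smoothing matrices are chosen well, momentum, Adam and Lipschitz preconditioning cannot improve the leading-order value in a bounded number of steps. The schedule $C_*$ depends on $(a_j,T_j)$ and not on the realization of $V$.

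\section{Anisotropic versus isotropic smoothing}

Call a first-order smoothing method \emph{isotropic} if every $C_u$ is a multiple of $I$ and every $\Phi_t$ commutes with signed permutations of the coordinates. This covers smoothed GD, momentum and Adam with arbitrary sequences of scalar smoothing radii and learning rates.

Let $d$ be even, split $\R^d$ into two equal halves, and for $N\ge8$ take $J=2N$ and
\begin{equation}\label{eq:example}
a_j=4^N,\qquad T_i=\diag(2^{-i}I,I),\qquad T_{N+i}=\diag(I,2^{-i}I)\qquad(1\le i\le N).
\end{equation}

\begin{thm}\label{thm:separation}
For the landscape~\eqref{eq:example}, each of the following holds w.h.p.
\begin{enumerate}[(a)]
\item $\min f\ge-cN2^Nd$, where $c$ is an absolute constant.
\item Algorithm~\ref{alg:ags}, with an explicit schedule, reaches $f\le-\frac18N2^Nd$.
\item Any given isotropic method has $f(X)\ge-6\sqrt N\,2^Nd$.
\end{enumerate}
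\end{thm}

The proof is in Appendix~\ref{app:examples}. Each component oscillates quickly in one half of the coordinates, so an isotropic blur erases all of them at about the same radius. A blur confined to the first half reveals $N$ of them one at a time, and the algorithm gains from each.

\section{Convergence to the global minimum}

Our last result gives a condition under which the level reached by AGS-GD is the global minimum.

\begin{thm}\label{thm:global}
Let $C$ be an admissible schedule of speed at most $\kappa$. Suppose that there is a nondecreasing $m:[0,1]\to[0,\kappa]$ such that
\[
\Xi(s)=I+\int_0^sm\,\cS_C[Q]\,ds'\qquad\text{satisfies}\qquad\Xi Q\Xi=\cS_C[Q]\quad\text{a.e.}
\]
Then for every $\eps>0$, w.h.p.\ $\min f\ge-(\cE(C)+\eps)d$. Hence Algorithm~\ref{alg:ags} finds a point with $f(x_{2n})\le\min f+2\eps d$ in a number of steps independent of $d$.
\end{thm}

The proof is also in Appendix~\ref{app:examples}. The condition is explicit in two cases.

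First, let $T_j=t_jI$ and $\phi(c)=\sum_ja_jt_j^2e^{-t_jc}$, with $\phi(0)>1=\phi(c_0)$. In this regime the expected number of local minima is exponential. For $C(s)=(1-s)c_0I$ we get $\Xi=\sqrt\phi\,I$ and $m=(\phi^{-1/2})'$, evaluated at $(1-s)c_0$. The theorem therefore applies whenever $\phi^{-1/2}$ is concave on $[0,c_0]$. This is the known condition for full replica symmetry breaking~\cite{fyodorovsommers,chensen}. It holds for close finite-mixture approximations of the power laws $\phi\propto(1+c)^{-\gamma}$ with $0<\gamma<2$.

Second, let $J=1$, $T=T_1$ and $\beta(\nu)=1/\tau(T^2(I+\nu T)^{-2})$, with $a_1=\beta(\nu_1)$ for some $\nu_1>0$. Take $\Xi=I+\nu T$, $Q\propto T\Xi^{-2}$ and $b_1(C)=\beta(\nu)$ as $\nu$ runs from $0$ to $\nu_1$. Then $m=1/\beta'(\nu)$, so the theorem applies whenever $\beta$ is concave on $[0,\nu_1]$.

\section{Conclusion}

On random landscapes, choosing the smoothing matrices is a shortest path problem. Gradient descent along the shortest path is optimal among overlap-concentrated algorithms, can beat isotropic smoothing by any factor, and under a monotonicity condition finds the global minimum to leading order.

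Two limitations remain. The lower bounds do not cover every polynomial-time algorithm, and in particular they do not cover methods whose number of steps grows with $d$. Also, $C_*$ is defined from the statistics of the landscape, and we have not shown how to learn it. It would be interesting to know whether a covariance adaptation rule, such as the one used in the experiments of~\cite{ags}, can find it.

\appendix

\section{Proofs of Background Results}\label{app:background}

Throughout the appendices we use Dudley's entropy bound and the Borell--TIS and Sudakov--Fernique inequalities~\cite{adler}. The last of these says that if two Gaussian processes have the same means and the first has smaller mean squared increments, then the first has the smaller expected maximum.

\begin{proof}[Proof of Lemma~\ref{lem:fidelity}]
The formula in (a) is classical~\cite{bhatia}, and $\chi S\chi=Q$ is the first-order condition of this convex problem. For (b), take $\chi=S^{-1/2}(S^{1/2}QS^{1/2})^{1/2}S^{-1/2}$. Then $\chi^2\preceq\|S^{-1}\|\chi S\chi=\|S^{-1}\|Q$, and symmetrically for $\chi^{-1}$. For (c), apply the subadditivity of $\tr\sqrt{\cdot}$ to $S^{1/2}QS^{1/2}+\eta S$.
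\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:field}]
The spectral measure of $V_j$ is $d$ times the law $N(0,T_j/d)$.

(a) Consider the process $d^{k/2}\nabla^kV(\sqrt d\,z)[v,\dots,v]$ with $|v|=1$. By the spectral representation its standard deviation is at most $L\sqrt{\bar ad}$, and its canonical metric is at most $L\sqrt{\bar ad}\,(|z-z'|+|v-v'|)$, where $L$ depends only on the bound for $\|T_j\|$. Dudley's bound gives an expected supremum over $|z|\le2^i$ of at most $L'd\sqrt{\bar a(i+1)}$. Apply Borell--TIS and sum the failure probabilities over $i\ge0$. The moment bound follows in the same way.

(b) The bounds on $V_C$ follow from (a) and Jensen's inequality. For the rest, write $f_{C+\Delta}(x)=\E f_C(x+z)$ with $z\sim N(0,\Delta)$. Expand $f_C$, $\nabla f_C$ and $\nabla^2f_C$ around $x$ with remainders involving $\nabla^3f_C$, and use $\E z=0$ and $\E|z|^q=O_q((d\,\tau(\Delta))^{q/2})$.

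(c) Smoothing multiplies the spectral measure by $e^{-\ip{\omega}{C\omega}}$. This replaces $a_j$ by $a_j\det(I+2T_jC/d)^{-1/2}$ and $T_j$ by $(T_j^{-1}+2C/d)^{-1}$.

(d) Write $V_j(x)=U(T_j^{1/2}x)$, where $U$ has covariance $d\,e^{-|z-z'|^2/2d}$. At any point, $\nabla U$ is standard Gaussian and independent of $(U,\nabla^2U)$. Also $\E U^2=d$, $\E\,U\partial_{pq}U=-\delta_{pq}$ and
\[
\E\,\partial_{pq}U\,\partial_{rs}U=(\delta_{pq}\delta_{rs}+\delta_{pr}\delta_{qs}+\delta_{ps}\delta_{qr})/d.
\]
So $\nabla^2U+(U/d)I$ is a GOE matrix independent of $U$.
\end{proof}

For the rest of this appendix write $\cS=\cS_0$ and $\cG=\cG(0)$, let $W$ have the law in Lemma~\ref{lem:field}(d), and put
\[
y_j^*=\sqrt{a_j}\,\tau(T_j),\qquad\psi(y)=\ip{y}{y^*}-\tfrac12|y^*|^2=\tau(A(y))-1-\tfrac12\tau(\cS[I]).
\]

\begin{lem}\label{lem:matrix}
Given $\eps,\eta,r,\kappa>0$, there is $\delta>0$ such that the following holds for large $d$. Let $|y|\le r$, $0\preceq Q\preceq\kappa I$ and $H=A(y)+W$, and suppose that $\E\tau(H_-)\le2\delta$. Then
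\begin{enumerate}[(a)]
\item $\tau(QA(y))\ge2F(Q,\cS[Q])-\eps$;
\item $\E\tau(\log(|H|+\eta))\le\psi(y)+2\eta$, provided that $\|\cS\|\le1+\delta$.
\end{enumerate}
\end{lem}

\begin{proof}
Suppose that one of the claims fails along a sequence with $d\to\infty$ and $\delta\to0$. If it is (a), then $\tau(Q)$ stays bounded below, since both terms in (a) are $O(\tau(Q))$. Hence $\cS[Q]$ is uniformly positive definite, and Lemma~\ref{lem:fidelity}(b) gives a bounded $\chi$ with $\chi\cS[Q]\chi=Q$ and $\tau(\chi\cS[Q])=F(Q,\cS[Q])$.

Pass to a subsequence along which $a$ and $y$ converge and the $T_j$ (together with $Q$ and $\chi$ in case (a)) converge in joint moments. Their limits generate a tracial von Neumann algebra $(\cN,\tau)$, and we keep the same names for them. By asymptotic freeness~\cite[Theorem 5.4.5]{agz}, the $G_j$ converge jointly with these matrices to a semicircular family that is free from $\cN$.

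We use the standard Fock realization of this family~\cite{shlyakhtenko}. The algebra $\cN$ acts on the first tensor factor of
\[
\bigoplus_{k\ge0}L^2(\cN)\otimes(\mathbb C^J\otimes L^2(\cN))^{\otimes k}.
\]
Put $\ell_jv=1\otimes e_j\otimes v$. The semicircular elements are $\ell_j+\ell_j^*$, and the vector $\Omega=1$ in degree zero defines a faithful trace on the algebra that they generate with $\cN$. Let $\ell=\sum_j\sqrt{a_j}\,T_j^{1/2}\ell_jT_j^{1/2}$. It raises the degree by one, and
\[
\ell^*B\ell=\cS[B],\qquad\ell^*B\Omega=0\qquad(B\in\cN).
\]
The limit of $H$ is $h=A+\ell+\ell^*$, where $A=A(y)$. Since $\tau(h_-)=0$, we have $h\ge0$.

(a) The vectors $v_k=(-\chi\ell)^kQ^{1/2}\Omega$ lie in distinct degrees. We have $\ip{v_k}{Bv_k}=\tau(BQ)$ for all $B\in\cN$, by induction, because $\tau(\cS[\chi B\chi]Q)=\tau(B\chi\cS[Q]\chi)=\tau(BQ)$. Consequently
\[
\ip{v_{k+1}}{\ell v_k}=-\ip{v_k}{\cS[\chi]v_k}=-\tau(\chi\cS[Q]).
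\]
For $v=v_0+\dots+v_{k-1}$ this gives $0\le\ip{v}{hv}=k\,\tau(AQ)-2(k-1)\tau(\chi\cS[Q])$. Letting $k\to\infty$ contradicts the failure of (a).

(b) In the limit $\|\cS\|\le1$. As $\cS$ maps $L^2(\cN)$ boundedly into $\cN$, the norms $\|\ell^k\|^2=\|\cS^k[1]\|$ are bounded. So for $0\le t<1$ the operator $1+t\ell$ is invertible, and so is
\[
h_t=(1+t\ell)^*(1+t\ell)=1+t^2\cS[1]+t(\ell+\ell^*).
\]
Since $\ell^*$ annihilates $\cN\Omega$, for $B\in\cN$ we have
\[
\tau(Bh_t^{-1})=\ip{(1+t\ell^*)^{-1}B^*\Omega}{(1+t\ell^*)^{-1}\Omega}=\tau(B).
\]
Put $q=\tau(\cS[1])$. The identity $\tau(h_t^{-1}h_t)=1$ now gives $\tau(h_t^{-1}(\ell+\ell^*))=-tq$. Thus $\frac{d}{dt}\tau(\log h_t)=2tq-tq$, and $\tau(\log h_t)=t^2q/2$. By concavity of $\tau\circ\log$,
\[
\tau(\log(h+\eta))\le\tau(\log h_t)+\tau\big(h_t^{-1}(h+\eta-h_t)\big)=\tfrac12t^2q-tq+\tau(A)+\eta-1 .
\]
As $t\uparrow1$ the right side tends to $\psi(y)+\eta$, which contradicts the failure of (b).
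\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:minima}]
By Lemma~\ref{lem:field}(c) we may take $C=0$, after enlarging $K$. The hypothesis of (b) becomes $\|\cS\|\le1+O(1/d)$. We work on the event of Lemma~\ref{lem:field}(a), where $y(x)$ is bounded on $\Ball_{\rho+1}$ and both $y(x)$ and $W(x)$ are $O(d^{-1/2})$-Lipschitz there.

Fix $\eta\in(0,1)$. For fixed $x,y$ and $H=A(y)+W(x)$, the quantities $\tau(H_-)$, $\tau(QH)$ and $\tau(\log(|H|+\eta))$ are $O_\eta(1/d)$-Lipschitz functions of standard Gaussian variables. Each therefore deviates from its mean by a fixed amount with probability at most $2e^{-cd^2}$. A net of pairs $(x,y)$ with $e^{O(d)}$ points shows that w.h.p.\ all three are within $o(1)$ of their means, uniformly over $x\in\Ball_\rho$ and bounded $y$. Lemma~\ref{lem:matrix} thus applies with $y=y(x)$ at every $\delta$-minimum $x$. This proves (a). Under the hypothesis of (b), it also shows that these points satisfy
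\begin{equation}\label{eq:det}
\det(|\nabla^2f(x)|+\eta)\le e^{d(\psi(y(x))+3\eta)}.
\end{equation}

For (b), let $D(x)=|y(x)-y^*|+\big||\nabla V(x)|^2/d-\tau(\cG)\big|$. At a $\delta$-minimum we have $|x+\nabla V(x)|\le\sqrt{\delta d}$. Since $\sum_j\sqrt{a_j}\,y_j^*=\tau(\cG)$, it follows that
\[
f(x)/d=-\tfrac12\tau(\cG)+O(D(x)+\sqrt\delta).
\]
It therefore suffices to exclude $\delta$-minima with $D\ge2\eps'$, for a given $\eps'>0$. For $\gamma>0$ define
\[
\mathcal I=\int_{\R^d}(2\pi\gamma^2)^{-d/2}e^{-|x+\nabla V(x)|^2/2\gamma^2}\,e^{d\psi(y(x))}\,\mathbf 1\{D(x)\ge\eps'\}\,dx .
\]
The law of $(y(x),\nabla V(x))$ does not depend on $x$, so in $\E\mathcal I$ the Gaussian factor integrates to one. The factor $e^{d\psi}$ changes the law of $y$ to $N(y^*,I_J/d)$. Gaussian concentration then gives $\E\mathcal I\le e^{-cd}$ for large $d$, where $c=c(\eps')>0$ does not depend on $\gamma$ or $\eta$.

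Suppose that $x_0\in\Ball_\rho$ is a $\delta$-minimum with $D(x_0)\ge2\eps'$, and let $H=\nabla^2f(x_0)$. Substitute $x=x_0+\gamma(|H|+\eta)^{-1}u$ with $|u|\le2\sqrt d$. Let $\zeta=\gamma/\eta^2+\sqrt\delta/\gamma$, which will be small. Then $y$ and $D$ differ from their values at $x_0$ by $O(\zeta)$, and Taylor's theorem gives $|\nabla f(x)|\le\gamma(|u|+O(\zeta\sqrt d))$. By~\eqref{eq:det},
\[
\mathcal I\ge e^{-d(3\eta+O(\zeta))}\int_{|u|\le2\sqrt d}(2\pi)^{-d/2}e^{-|u|^2/2}\,du\ge\tfrac34e^{-d(3\eta+O(\zeta))}.
\]
Choose $\eta$, then $\gamma$, then $\delta$ so small that this exceeds $e^{-cd/2}$ for large $d$. By Markov's inequality, w.h.p.\ no such $x_0$ exists.
\end{proof}

\section{Proofs of AGS-GD}\label{app:ags}

\begin{proof}[Proof of Theorem~\ref{thm:ags}]
It suffices to obtain an error $O(\eps)$ for $\eps<1$. Set $\sigma^2=\eps/n$, and write
\[
E_t=f_{C_t}(x_t)/d,\qquad g_t=\nabla f_{C_t}(x_t),\qquad H_t=\nabla^2f_{C_t}(x_t),\qquad\Delta_t=C_{t-1}-C_t .
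\]
Thus $0\preceq n\Delta_t\preceq\kappa I$. Since $n$ will not depend on $d$, w.h.p.\ the event of Lemma~\ref{lem:field}(a) holds, and $|\xi_t|^2\le2d$ and $|\ip{g_t}{\xi_t}|\le d^{1/4}|g_t|$ for all $t$.

\emph{Descent.} The update is $x_{t+1}=(1-\lambda)x_t-\lambda\nabla V_{C_t}(x_t)+\sigma\xi_t$, and $\nabla V_{C_t}$ grows sublinearly. Hence there is $\rho=\rho(J,K,\kappa)$ such that all iterates stay in $\Ball_\rho$ whenever $\sigma\le\lambda\le1$. Let $L\ge1$ bound the Hessians of the $f_{C_t}$ on this ball, and take $\lambda=1/(2L)$. The usual descent inequality for $f_{C_t}$, followed by Lemma~\ref{lem:field}(b) at $x_{t+1}$, gives for large $d$
\begin{equation}\label{eq:descent}
E_{t+1}\le E_t-\frac{\lambda|g_t|^2}{2d}-\tfrac12\tau(\Delta_{t+1}H_{t+1})+O(\sigma^2+n^{-3/2}).
\end{equation}
Summing over $t$ shows that $\sum_{t<2n}|g_t|^2=O(d)$, with a constant independent of $n$ and $\eps$.

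\emph{Most iterates are $\delta$-minima.} Take $\delta$ from Proposition~\ref{prop:minima}. For $\Lambda\ge2$, let $k=O_\delta(\log\Lambda)$ satisfy $\delta^2(1+\lambda\delta)^{2k-2}\ge9\Lambda$. Call $t\in\{0,\dots,2n\}$ \emph{good} if $t+k<2n$ and $|g_u|^2\le\Lambda\sigma^2d$ for $t\le u\le t+k$. The number of other indices is at most $(k+1)(1+O(n/(\Lambda\eps)))$. Choosing first $\Lambda$ and then $n$ large makes it at most $\eps n$.

If $t$ is good, each of the next $k$ steps has length $O_{k,\Lambda}(\sigma\sqrt d)$. By Lemma~\ref{lem:field}(b), for $t\le u<t+k$,
\[
g_{u+1}=g_u+H_t(x_{u+1}-x_u)+O_{k,\Lambda}(\sqrt d/n).
\]
Hence $g_{t+k}=Y_t+O_{k,\Lambda}(\sqrt d/n)$, where
\[
Y_t=(I-\lambda H_t)^kg_t+\sigma\sum_{i=0}^{k-1}(I-\lambda H_t)^{k-1-i}H_t\xi_{t+i}.
\]
Whether or not $t$ is good, $Y_t$ is Gaussian conditionally on $V$ and $x_0,\dots,x_t$. Its covariance has norm $O_k(\sigma^2)$ and dominates $\sigma^2H_t^2(I-\lambda H_t)^{2k-2}$. If $\tau((H_t)_-)>\delta$, then by Jensen's inequality the trace of this covariance is at least $9\Lambda\sigma^2d$. So w.h.p.\ $|Y_t|\ge2\sigma\sqrt{\Lambda d}$ for every $t<2n-k$ with $\tau((H_t)_-)>\delta$.

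For large $n$ the error $O_{k,\Lambda}(\sqrt d/n)$ is less than $\sigma\sqrt{\Lambda d}$, so no such $t$ is good. Also $\Lambda\sigma^2\le\delta$ for large $n$. Thus $x_t$ is a $\delta$-minimum of $f_{C_t}$ for every good $t$.

\emph{Summation.} Apply Proposition~\ref{prop:minima} to the finitely many pairs $(C_t,n\Delta_t)$. There is a good $t_0\le n$, and part (b) gives
\[
E_{t_0}\le\tfrac12\tau\big(C(0)-\cG(C(0))\big)+\eps .
\]
For good $t>n$, part (a) gives
\[
\tfrac12\tau(\Delta_tH_t)+\frac\eps n\ge F(\Delta_t,\cS_{C_t}[\Delta_t])\ge\int_{(t-n-1)/n}^{(t-n)/n}F(Q,\cS_C[Q])\,ds .
\]
The second inequality uses Lemma~\ref{lem:fidelity}(a) and the fact that $b_j(C_t)\ge b_j(C(s))$ on this interval. For each of the remaining indices, at most $\eps n$ in number, both outer terms are $O(1/n)$. Summing~\eqref{eq:descent} from $t_0$ yields $E_{2n}\le-\cE(C)+O(\eps+n^{-1/2})$. Since $C_{2n}=0$, this is the claim.
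\end{proof}

\section{Proofs of Optimality}\label{app:optimal}

\begin{proof}[Proof of Lemma~\ref{lem:concentration}]
Represent $(V,\xi,\tilde V,\tilde\xi)$ linearly by a sequence $\omega$ of independent standard Gaussians. Let $\mathcal O$ be the event that both correlated inputs satisfy the bounds on $V$ in Lemma~\ref{lem:field}(a) and have $|\xi_u|^2\le2d$ for all $u$. It holds w.h.p., uniformly in $p$, and on it all iterates are $O(\sqrt d)$.

Adding a square-summable sequence $h$ to $\omega$ changes $\ip{\nabla V_C(x)}{v}$ by at most $|h|$ times its standard deviation, which is $O(|v|)$. By induction over the steps, $X$ and $X'$ are $O(1)$-Lipschitz on $\mathcal O$ with respect to such shifts. So $\ip{X}{BX'}/d$ and $f(X)/d$ are $O(d^{-1/2})$-Lipschitz on $\mathcal O$.

Two subsets of $\mathcal O$ on which one of these quantities differs by at least $\eps$ are therefore at distance at least $c\eps\sqrt d$. By Gaussian isoperimetry, one of the two has probability $o(1)$. Hence both quantities concentrate around their medians. The first is bounded and the second is bounded in $L^2$, which gives both claims.
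\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:variational}]
\emph{Step 1: $\cE_*\le\cP$.} Let $C$ be admissible and put $\cG_0=\cG(C(0))$. Define $D_0=\cG_0$ and $D_{i+1}=\cG_0-\cG(C(0)+D_i)$. By monotonicity the $D_i$ decrease to a fixed point $D\succeq0$. If $D\ne0$, then the inequality $1-e^{-u}<u$ gives $\tau(D^2)<\tau(D\cS_{C(0)}[D])\le\tau(D^2)$. Hence $D=0$.

Let $D$ now run along the polygon through the $D_i$, which has finite length. For $D_{i+1}\preceq D\preceq D_i$ we have
\[
\cG_0-D\preceq\cG(C(0)+D_i)\preceq\cG(C(0)+D).
\]
So the path $(C(0)+D,\cG_0-D)$, followed by $(C,\cG(C))$, is feasible. Its value in~\eqref{eq:relaxed} is $\cE(C)$.

\emph{Step 2: a maximizer.} The value of a feasible pair is at most $\sqrt{\tau(C(0))\tau(\cG(0))}-\frac12\tau(C(0))$, and a straight path with small $C(0)$ shows that $\cP>0$. We may therefore assume that $\tau(C(0))\le4\tau(\cG(0))\le4JK^2$. Parametrize the pairs so that $\tau(\dot\Gamma-\dot C)$ is constant. They then form a compact set for uniform convergence. By concavity and homogeneity, the integral in~\eqref{eq:relaxed} is the infimum over partitions of the sum of $F$ over the increments, so it is upper semicontinuous. Let $(C,\Gamma)$ be a maximizer, and write
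\[
Q=-\dot C,\qquad S=\dot\Gamma,\qquad\cS_s=\cS_{C(s)},\qquad Z=\cG(C)-\Gamma\succeq0 .
\]

\emph{Step 3: multipliers.} Convexity of the exponential gives $\cG(C')\succeq\cG(C)-\cS_C[C'-C]$. Hence $(C,\Gamma)$ also maximizes the concave objective under the stronger, affine constraint
\[
\Gamma'(s)\preceq\cG(C(s))-\cS_s[C'(s)-C(s)]\qquad(0\le s\le1).
\]
The pair $(C,0)$ satisfies this constraint strictly. The Lagrange multiplier theorem for convex programs~\cite[\S8.3]{luenberger} gives a finite measure $\mu$ on $[0,1]$ with positive semidefinite values such that $Z\,d\mu=0$ and $(C,\Gamma)$ maximizes the Lagrangian. Normalize $\mu$ so that it enters the Lagrangian with the factor $\frac12$, and put
\[
\chi(s)=\mu([s,1]),\qquad\Xi(s)=I+\int_{[0,s)}\cS_u[d\mu(u)].
\]
By Fubini's theorem, $(Q,S)$ maximizes $\int_0^1\big(2F(Q',S')-\tau(\Xi Q'+\chi S')\big)\,ds$ over all bounded measurable $Q',S'\succeq0$. By homogeneity, for almost every $s$,
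\[
2F(Q',S')\le\tau(\Xi Q'+\chi S')\quad\text{for all }Q',S'\succeq0,\qquad\text{with equality at }(Q,S).
\]
Rank-one choices give $2\ip uv\le\ip u{\Xi u}+\ip v{\chi v}$, so $\chi\succeq\Xi^{-1}\succ0$ and $\Xi\succeq\chi^{-1}$. Comparing the equality case with Lemma~\ref{lem:fidelity}(a) gives
\begin{equation}\label{eq:kkt}
\tau\big((\Xi-\chi^{-1})Q\big)=0,\qquad Q=\chi S\chi\qquad\text{a.e.}
\end{equation}
In particular $Q\ne0$ a.e., because $Q+S\ne0$. Letting $s\uparrow1$ shows that $\mu(\{1\})\succ0$, and so $Z(1)=0$. Since $Z(0)\succ0$, the measure $\mu$ vanishes near $0$.

\emph{Step 4: the constraint is tight in all directions at once.} The matrix $P=\chi\Xi\chi-\chi$ is positive semidefinite and has bounded variation. We have $\dot Z=\cS_s[Q]-S$, and $\tau(SP)=0$ by~\eqref{eq:kkt}. In $\tau(Z\,dP)$, every term containing $d\chi=-d\mu$ vanishes, because $Z\,d\mu=d\mu\,Z=0$. For the same reason $Z\chi$ has no jumps on $[0,1)$. Integration by parts therefore gives
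\[
0=\tau(ZP)(1)=\tau(ZP)(0)+\int_0^1\tau(\cS_s[Q]P)\,ds+\int_{[0,1)}\tau\big(\chi Z\chi\,\cS_s[d\mu]\big).
\]
All three terms are nonnegative, so all vanish. Since $\cS_s[B]\succeq c\,\tau(B)I$ for $B\succeq0$, with $c>0$, we conclude that $\Xi=\chi^{-1}$ a.e.\ and that $Z=0$ on the support of $\mu$.

\emph{Step 5: the support is an interval.} Suppose that $s_1<s_2$ lie in the support and that $\mu$ vanishes on $(s_1,s_2)$. There $\chi$ is constant and $\dot Z=\cS_s[Q]-\chi^{-1}Q\chi^{-1}$, while $Z\succeq0$ vanishes at both ends. Divide $Z(s)$ by $|\tau(C(s)-C(s_i))|$ and let $s\to s_i$ along a subsequence. We obtain $Q_1,Q_2\succeq0$ with $\tau(Q_i)=1$ and
\[
\cS_{s_1}[Q_1]\succeq\chi^{-1}Q_1\chi^{-1},\qquad\cS_{s_2}[Q_2]\preceq\chi^{-1}Q_2\chi^{-1}.
\]
Hence $\tau(Q_2\cS_{s_1}[Q_1])\ge\tau(Q_1\cS_{s_2}[Q_2])$. This is impossible, since every $b_j(C(s))$ is strictly increasing and $\tau(T_jQ_i)>0$. So the support is $[s_0,1]$ for some $s_0\in(0,1]$, and $\Gamma=\cG(C)$ on it.

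\emph{Step 6: the schedule.} On $[0,s_0)$ we have $\Xi=\chi=I$ and $Q=S$. The argument at the right endpoint in Step 5 gives a nonzero $Q_2\succeq0$ with $\cS_{s_0}[Q_2]\preceq Q_2$. The matrix $(\sqrt{b_ib_j}\,\tau(T_iT_j))$ has positive entries, and it maps the positive vector $(\sqrt{b_j}\,\tau(T_jQ_2))_j$ to one that is entrywise no larger. By Perron's theorem, $\|\cS_{s_0}\|\le1$. The restriction $C_*$ of $C$ to $[s_0,1]$ is therefore admissible.

Since $C(0)-C(s_0)=\Gamma(s_0)=\cG(C(s_0))$ and $F(Q,Q)=\tau(Q)$, the value of $(C,\Gamma)$ is $\cE(C_*)$. With Step 1, this gives $\cP=\cE(C_*)=\cE_*$.

Finally, on $[s_0,1]$ we have $Q=\chi\cS_s[Q]\chi$ with $\chi\preceq I$, so $\|Q\|\le JK^3\tau(Q)$. After reparametrizing $C_*$ on $[0,1]$ with $\tau(Q)$ constant, its speed is at most $JK^3\cdot4JK^2$.
\end{proof}

Both lower bounds use the following consequence of convexity. Suppose that $\ip x{T_jx}/d$ and $\ip{x'}{T_jx'}/d$ equal $r_j+O(\delta)$ for all $j$, where the $r_j$ are bounded. For $C\succeq0$ with $\tau(C)=O(1)$, put
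\[
\theta(C)=\sum_jb_j(C)\big(r_j-\tau(T_jC)-1\big).
\]
Bounding $e^{-u}$ below by its tangent at $u=\tau(T_jC)$ gives
\begin{equation}\label{eq:tangent}
\E V(x)V(x')\ge\ip x{\cG(C)x'}-d\,\theta(C)-O(\delta d).
\end{equation}
Equality holds up to $O(\delta d)$ if $\ip x{T_jx'}/d=r_j-\tau(T_jC)+O(\delta)$ for all $j$.

\begin{proof}[Proof of Theorem~\ref{thm:optimal}]
The second statement follows from Theorem~\ref{thm:ags} and Proposition~\ref{prop:variational}. We prove the first.

\emph{The path of an algorithm.} Let $R(p)=\E X'X^{\mathsf T}$ at correlation $p$. By the Hermite expansion, $R(p)$ is a power series in $p$ with positive semidefinite coefficients. It is continuous and nondecreasing on $[0,1]$, and $\tau(R(1))=\E|X|^2/d\le\rho^2$.

Fix $n$, and choose $0=p_0<\dots<p_n=1$ so that $p+\tau(R(p))$ has equal increments. In this proof put
\[
R_i=R(p_i),\qquad C_i=R_n-R_i,\qquad\Gamma_i=p_i\cG(C_i),\qquad Q_i=R_i-R_{i-1},\qquad S_i=\Gamma_i-\Gamma_{i-1}.
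\]
Then $Q_i\succeq0$, $\tau(Q_i)=O(1/n)$ and $0\prec S_i\preceq\cG(0)$. We claim that
\begin{equation}\label{eq:treebound}
-\E V(X)/d\le\sum_{i=1}^nF(Q_i,S_i)+o(1).
\end{equation}

The theorem follows from this claim. On the $i$th segment of the polygon through the points $(C_i,\Gamma_i)$ we have $\Gamma\preceq\cG(C_i)\preceq e^{K\tau(Q_i)}\cG(C)$. So the polygon becomes feasible when $\Gamma$ is multiplied by $1-O(1/n)$. As $\tau(C_0)\le\E|X|^2/d$, we get $-\E f(X)/d\le\cP+O(1/n)+o(1)$. Here $n$ is arbitrary and $\cP=\cE_*$.

\emph{A tree of instances.} Fix $\eta,\delta\in(0,\frac12)$ and an integer $k$. Let $\chi_i\succ0$ solve $\chi_iS_i\chi_i=Q_i+\eta I$. By Lemma~\ref{lem:fidelity}, $\|\chi_i^{-1}\|=O(\eta^{-1/2})$ and
\begin{equation}\label{eq:nearopt}
\tfrac12\tau(\chi_i^{-1}Q_i+\chi_iS_i)\le F(Q_i,S_i)+O(\sqrt\eta).
\end{equation}
Take the $k$-ary tree of depth $n$, and write $\alpha\wedge\beta$ for the depth of the last common ancestor of the leaves $\alpha,\beta$. Attach to each vertex of depth $i\ge1$ an independent copy of $\sqrt{p_i-p_{i-1}}\,(V,\xi)$. Let $(V^\alpha,\xi^\alpha)$ be the sum along the path to $\alpha$, and let $X^\alpha$ be the corresponding output. The inputs at $\alpha$ and $\beta$ have correlation $p_{\alpha\wedge\beta}$.

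Let $\cX$ be the deterministic set of configurations $\mathbf x=(x^\alpha)$ with all $x^\alpha\in\Ball_\rho$ and
\[
\big|\ip{x^\alpha}{Bx^\beta}/d-\tau(BR_{\alpha\wedge\beta})\big|\le\delta
\quad\text{for all }\alpha,\beta\text{ and }B\in\{T_1,\dots,T_J,\chi_1^{-1},\dots,\chi_n^{-1}\}.
\]
By overlap concentration, $(X^\alpha)\in\cX$ w.h.p.

\emph{Comparison with a linear process.} Attach an independent $z_v\sim N(0,S_i)$ to each vertex $v$ of depth $i\ge1$, and let $z^\alpha$ be the sum along the path to $\alpha$. Define
\[
U(\mathbf x)=-k^{-n}\sum_\alpha V^\alpha(x^\alpha),\qquad\tilde U(\mathbf x)=k^{-n}\sum_\alpha\ip{z^\alpha}{x^\alpha}.
\]
Apply~\eqref{eq:tangent} with $r_j=\tau(T_jR_n)$ and $C=C_{\alpha\wedge\beta}$, multiply by $p_{\alpha\wedge\beta}$, and average over $\alpha,\beta$. For a constant $\bar\theta$ and all $\mathbf x,\mathbf x'\in\cX$, this gives
\[
\E U(\mathbf x)U(\mathbf x')\ge\E\tilde U(\mathbf x)\tilde U(\mathbf x')-\bar\theta d-O(\delta d),
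\]
with equality up to $O(\delta d)$ when $\mathbf x=\mathbf x'$. So the mean squared increments of $U$ exceed those of $\tilde U$ by at most $O(\delta d)$.

Choose a $\delta\sqrt d$-net of $\cX$ for the norm $\max_\alpha|x^\alpha|$, with at most $(1+2\rho/\delta)^{k^nd}$ points. On the net, add independent Gaussians of variance $O(\delta d)$ to $\tilde U$ and apply Sudakov--Fernique. Lemma~\ref{lem:field}(a) controls the discretization error and, through its $L^2$ bound, the events of probability $o(1)$. We obtain
\[
-\E V(X)=\E U\big((X^\alpha)\big)\le\E\max_{\cX}\tilde U+O_{k,n}\big(\sqrt{\delta\log(1/\delta)}\big)\,d+o(d).
\]

\emph{The linear process.} Let $\bar x_v$ be the average of $x^\alpha$ over the leaves below $v$. Let $v^-$ be the parent of $v$, and put $w_v=\bar x_v-\bar x_{v^-}$. Then
\[
\tilde U(\mathbf x)=\sum_{i=1}^nk^{-i}\sum_{v\text{ of depth }i}\big(\ip{z_v}{\bar x_{v^-}}+\ip{z_v}{w_v}\big).
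\]
The average of $z_v$ over $k$ siblings has expected norm $O(\sqrt{d/k})$, so the first terms contribute $O(nd/\sqrt k)$ to the expected maximum. For the second terms use
\[
\ip{z_v}{w_v}\le\tfrac12\ip{z_v}{\chi_iz_v}+\tfrac12\ip{w_v}{\chi_i^{-1}w_v}.
\]
All but a fraction $1/k$ of the pairs of leaves below a vertex have that vertex as their last common ancestor. Likewise, a leaf below $v$ meets all but a fraction $1/k$ of the leaves below $v^-$ at $v^-$. Hence on $\cX$,
\[
\ip{w_v}{\chi_i^{-1}w_v}/d=\tau(\chi_i^{-1}Q_i)+O_\eta(\delta+1/k).
\]
Together with~\eqref{eq:nearopt}, this gives
\[
\E\max_{\cX}\tilde U/d\le\sum_iF(Q_i,S_i)+O(n\sqrt\eta)+O_{n,\eta}(\delta+k^{-1/2}).
\]
Let $d\to\infty$, then $\delta\to0$, then $k\to\infty$, then $\eta\to0$. This proves~\eqref{eq:treebound}.
\end{proof}

\section{Proofs of Separation and Global Convergence}\label{app:examples}

\begin{proof}[Proof of Theorem~\ref{thm:separation}]
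Here $\bar a=2N4^N$, $\|T_j\|=1$ and $t_j:=\tau(T_j)\in[\frac12,1]$.

(a) Lemma~\ref{lem:field}(a) holds with an absolute $L_0$. Hence w.h.p.
\[
-\min f/d\le\sup_{r\ge0}\big(L_0\sqrt{\bar a\log(2+r)}-r/2\big)\le c'\sqrt{\bar a\log\bar a}\le cN2^N .
\]

(b) Let $\Pi=\diag(2I,0)$, so that $\tau(\Pi)=1$. Start at $C(0)=2^N\Pi+2\log(\bar a)I$, move linearly to $2^N\Pi$, and then move linearly to $0$. This schedule is admissible, because
\[
\|\cS_{C(0)}\|\le\sum_jb_j(C(0))\tau(T_j^2)\le1 .
\]
For $C=r\Pi$ with $2^{i-1}\le r\le2^i$, the $i$th component alone shows that the first block of $\cS_C[\Pi]$ is at least $4^{N-i}e^{-1}I$. So $F(\Pi,\cS_C[\Pi])\ge2^{N-i}/\sqrt{2e}$ on this range. Integrating in $r$ and summing over $i\le N$ gives, for $N\ge8$,
\[
\cE(C)\ge\frac{N2^N}{\sqrt{8e}}-2^{N-1}-\log\bar a>\frac{N2^N}8 .
\]
Now apply Theorem~\ref{thm:ags}.

(c) The law of $V$ is invariant under the signed permutations that preserve or exchange the two halves. An isotropic method is equivariant under this group, so $R(p)$ commutes with the group and is a multiple of $I$. In~\eqref{eq:treebound} we therefore have $C_i=c_iI$ and $\tau(\Gamma_i)=p_i\sum_ja_jt_je^{-t_jc_i}$. Using $F(Q_i,S_i)\le\sqrt{\tau(Q_i)\tau(S_i)}$, the argument following~\eqref{eq:treebound} bounds $-\E f(X)/d$, up to $o(1)$, by the value of~\eqref{eq:relaxed} for the $1\times1$ matrices $t_j$.

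By Proposition~\ref{prop:variational}, this value is the depth of an admissible scalar schedule. Let that schedule start at $c_0$, and put $\phi(c)=\sum_ja_jt_j^2e^{-t_jc}$. Then $\phi(c_0)\le1$ and $\phi(c)\le\bar ae^{-c/2}$. Since $t_j\ge\frac12$, the depth is at most
\[
\tfrac12\sum_ja_jt_je^{-t_jc_0}+\int_0^\infty\sqrt{\phi(c)}\,dc\le1+4\sqrt{\bar a}<6\sqrt N\,2^N .
\]
Lemma~\ref{lem:concentration} turns the bound on $\E f(X)$ into one that holds w.h.p.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
By Lemma~\ref{lem:field}(a), w.h.p.\ the minimum is attained in a fixed ball $\Ball_\rho$ and is within $O(\delta d)$ of the minimum over a $\delta\sqrt d$-net of that ball. Split the net into $O_\delta(1)$ sets $\cX$, on each of which $\ip x{T_jx}/d=r_j+O(\delta)$ for some numbers $r_j$. By Gaussian concentration, it suffices to bound $\E\max_{\cX}(-f)$ for each of these sets.

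\emph{The cascade.} Fix $n$, and put $m_i=m(i/n)+i/n^2$, so that $0<m_1<\dots<m_n$. Take the tree of depth $n$ with countable branching. Label the children of each vertex of depth $i-1$ by the points of an independent Poisson process with intensity $m_ie^{-m_iu}\,du$. Let $u_\alpha$ be the sum of the labels on the path to the leaf $\alpha$.

Suppose that the vertices also carry independent marks, identically distributed at each depth, and that $\Psi_\alpha$ is a fixed function $\Psi$ of the marks on the path to $\alpha$. Define $\Psi^{(n)}=\Psi$ and $\Psi^{(i-1)}=m_i^{-1}\log\E_i\exp(m_i\Psi^{(i)})$, where $\E_i$ averages over the mark at depth $i$. Whenever these quantities are finite,
\begin{equation}\label{eq:cascade}
\E\max_\alpha(u_\alpha+\Psi_\alpha)=\E\max_\alpha u_\alpha+\E\Psi^{(0)} .
\end{equation}
Indeed, for one Poisson process $(u_l)$ with parameter $m_i$ and i.i.d.\ variables $Y_l$, the maximum of $u_l+Y_l$ has the law of $\max_lu_l+m_i^{-1}\log\E e^{m_iY}$. Applying this from the leaves upward gives~\eqref{eq:cascade}. The inequalities $m_{i-1}<m_i$ keep the exponential moments of the maxima finite. The map $\Psi\mapsto\E\Psi^{(0)}$ is monotone, and it is additive over summands that depend on independent marks.

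\emph{Comparison.} Write $C_i=C(i/n)$, $\cG_i=\cG(C_i)$, $S_i=\cG_i-\cG_{i-1}$ and $\vartheta_i=\theta(C_i)-\theta(C_{i-1})$. Give the root a mark with law $N(0,\cG_0)$. Give each vertex of depth $i\ge1$ three independent marks, with laws
\[
N(0,S_i),\qquad N(0,d\max(\vartheta_i,0)),\qquad N(0,d\max(-\vartheta_i,0)).
\]
Call the corresponding path sums $z^\alpha$ (which includes the root mark), $Y^+_\alpha$ and $Y^-_\alpha$.

By~\eqref{eq:tangent} with $C=C_{\alpha\wedge\beta}$, the covariance of $-V(x)+Y^+_\alpha$ is at least that of $\ip{z^\alpha}x+Y^-_\alpha$ minus $d\,\theta(C_0)+O(\delta d)$. Since $C_n=0$, equality holds on the diagonal up to $O(\delta d)$. Add to the second process independent Gaussians of variance $O(\delta d)$, indexed by $(x,\alpha)$. Apply Sudakov--Fernique conditionally on the labels, with the common mean $u_\alpha-\frac12|x|^2$, first to finitely many leaves and then by monotone convergence. With $\Psi=\max_{x\in\cX}(\ip zx-\frac12|x|^2)$, identity~\eqref{eq:cascade} gives
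\begin{equation}\label{eq:guerra}
\E\max_{\cX}(-f)\le\E\Psi^{(0)}-\frac d2\sum_im_i\vartheta_i+O\big(\sqrt{\delta\log(1/\delta)}\big)\,d .
\end{equation}

\emph{Evaluation.} Let $\Xi_i=I+\sum_{l\le i}m_lS_l$. On $\cX$ the form $\ip x{(\Xi_n-I)x}$ is constant up to $O(\delta d)$, so
\[
\Psi\le\tfrac12\ip z{\Xi_n^{-1}z}+\frac d2\sum_im_i\sum_jr_j\big(b_j(C_i)-b_j(C_{i-1})\big)+O(\delta d).
\]
For $\zeta\sim N(0,S_i)$, a Gaussian integral gives
\[
\frac1{m_i}\log\E\exp\Big(\frac{m_i}2\ip{z+\zeta}{\Xi_i^{-1}(z+\zeta)}\Big)
=\tfrac12\ip z{\Xi_{i-1}^{-1}z}+\frac1{2m_i}\log\frac{\det\Xi_i}{\det\Xi_{i-1}},
\]
and the last term is at most $\frac12\tr(\Xi_{i-1}^{-1}S_i)$. When we substitute into~\eqref{eq:guerra}, the terms containing $r_j$ cancel. With $\Theta(C)=\sum_jb_j(C)(1+\tau(T_jC))$, what remains is
\[
\frac1d\E\max_{\cX}(-f)\le\tfrac12\tau(\cG_0)+\tfrac12\sum_i\Big(\tau(\Xi_{i-1}^{-1}S_i)+m_i\big(\Theta(C_i)-\Theta(C_{i-1})\big)\Big)+O\big(\sqrt{\delta\log(1/\delta)}\big).
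\]
We have $\frac d{ds}\Theta(C)=\tau(C\,\cS_C[Q])$, and so
\[
\int_0^1m\,\frac d{ds}\Theta(C)\,ds=\int_0^1\tau(C\dot\Xi)\,ds=\int_0^1\tau(\Xi Q)\,ds-\tau(C(0)).
\]
Since $m$ is monotone and bounded, the sums differ from the corresponding integrals by $O(1/n)$. Up to errors that vanish as $n\to\infty$ and $\delta\to0$, the bound is therefore
\[
\tfrac12\tau\big(\cG(C(0))-C(0)\big)+\tfrac12\int_0^1\tau\big(\Xi Q+\Xi^{-1}\cS_C[Q]\big)\,ds .
\]
By hypothesis, $\chi=\Xi^{-1}$ attains the infimum in Lemma~\ref{lem:fidelity}(a), so this expression equals $\cE(C)$. The statement about Algorithm~\ref{alg:ags} now follows from Theorem~\ref{thm:ags}.
\end{proof}

\end{document}
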